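# DISTRIBUTION-FREE ESTIMATION OF THE DUCLOS-ESTEBAN-RAY POLARIZATION INDEX (0 < α < 1): THE EXACT MINIMAX RATE UNDER HÖLDER AND MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND PROBLEM STATEMENT

Two populations may share the same Gini index even though one is gathered around a single middle class and the other is split into a poor group and a prosperous one. Polarization measures were introduced to tell such cases apart (Esteban and Ray, 1994; Wolfson, 1994). For an income density $f$ with mean $\mu$, the axioms of Duclos, Esteban and Ray (2004) lead to the index $\Delta_\alpha$ and to its scale-free version $R_\alpha$:

$$\Delta_\alpha=\iint f(x)^{1+\alpha}f(y)\,|x-y|\,dx\,dy,\qquad R_\alpha=\frac{\Delta_\alpha}{2\mu^{1-\alpha}}\tag{1}$$

Their axioms require $1/4\le\alpha\le1$, while $\alpha=0$ gives back the Gini index. The factor $f^\alpha$ gives more weight to people surrounded by many others with a similar income, and so makes the index sensitive to the modes of the distribution.

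Since incomes are usually observed on samples, one needs to know how accurately (1) can be estimated. Multimodality, which makes the usual parametric models unreliable, led Conti and Giorgi (2001) to compute the Gini index from a kernel density estimate and to derive its asymptotic distribution; see Melot (2024) for more general consistency results. For the Gini index, however, the density estimate can be dispensed with. For $\alpha>0$ the density enters the index itself. Duclos, Esteban and Ray (2004) proposed a kernel estimator, a normal approximation, and a bandwidth of order $n^{-1/2}$. To our knowledge, neither the best possible rate nor the exact conditions for root-$n$ estimation of (1) have been determined.

The difficulty lies where the density is small, as it is throughout the upper tail of incomes, because $y^{1+\alpha}$ is not smooth at zero. The theory of smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996) does not cover this situation. Berrett and Samworth (2023) obtain efficient estimators of related functionals under conditions that control the derivatives of the density relative to the density itself. Goldenshluger and Lepski (2022) give lower bounds for estimating norms of a density, and attain them for integer exponents. The closest results concern entropy, for smoothness at most two. Han, Jiao, Weissman and Wu (2020) found the exact rate when smoothness is measured in an integral norm. On Hölder classes, their upper bound and the lower bound of Jiao, Gao and Han (2018) differ by a power of $\log n$.

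In this paper we solve the problem for $0<\alpha<1$. Consider independent observations from a density in a sufficiently large Hölder ball of any order $s>0$, with a bounded moment of any order $p>1$. We prove (Proposition 6) that the minimax mean absolute error for (1) is exactly of order

$$n^{-\min(1/2,\,1-1/p)}+\left\{n^{s}(\log n)^{s+2}\right\}^{-\kappa/(s+1)},\qquad \kappa=\alpha+\frac{p-1}{p+1}\tag{2}$$

Root-$n$ estimation over the class is therefore possible if and only if

$$p\ge2\qquad\text{and}\qquad s(2\kappa-1)\ge1\tag{3}$$

Under (3), boundary included, our estimator is asymptotically normal and provides confidence intervals, and it is efficient at interior points of the class (Proposition 7). Its construction uses the parameters of the class. We also show that Pareto tails can make the bias of the usual estimator larger in order than $n^{-1/2}$ (Proposition 1).

Unbiased estimation of an approximating polynomial, together with lower bounds by moment matching, comes from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao, Venkat, Han and Weissman (2015), and Wu and Yang (2016). The step that gives the exact logarithmic factor is an analytic extrapolation to zero bandwidth, whose order grows with $n$. It is related in spirit to the generalized jackknife of Schucany and Sommers (1977).

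## 2. ESTIMATION OF THE POLARIZATION INDEX: BASICS AND CONSTRUCTION

Let $X_1,\dots,X_n$ be independent copies of an income $X$ with density $f$ on $[0,\infty)$, and fix $0<\alpha<1$. If $\hat f_h$ is the ordinary kernel estimate, with kernel $K$ and bandwidth $h$, the usual estimator of $\Delta_\alpha$ is

$$\check\Delta_\alpha=\frac1{n^2}\sum_{i,j}\hat f_h(X_i)^\alpha|X_i-X_j|$$

Our first result explains why a different estimator is needed.

*Proposition 1.* Let $K$ be a bounded density with finite variance and maximum at zero, and let $h\asymp n^{-1/2}$. Suppose that $f$, extended by zero, is absolutely continuous, that $\int(1+x)|f'|<\infty$, and that $f(x)\asymp x^{-1-\xi}$ at infinity. If $1<\xi<2/\alpha-1$, then $\sqrt n\,(\mathrm E[\check\Delta_\alpha]-\Delta_\alpha)\to\infty$.

*Proof.* Fix $x$ and let $Z_k=\sum_{i\le k}K((x-X_i)/h)$. By Jensen's inequality and symmetry,

$$(\mathrm E Z_{n-1})^{1+\alpha}\le \mathrm E[Z_{n-1}^{1+\alpha}]\le \mathrm E[Z_{n-1}]\;\mathrm E[(K(0)+Z_{n-2})^\alpha]$$

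Put $a(x)=\mathrm E|x-X|$, $f_h=\mathrm E\hat f_h$ and $d=K(0)/(nh)$. Dropping $X_j$ from $\hat f_h(X_i)$ in each term with $i\ne j$, we obtain

$$\mathrm E[\check\Delta_\alpha]\ge(1-1/n)^2\int af\,\max(f_h,d)^\alpha$$

Now $f|f_h^\alpha-f^\alpha|\le f^\alpha|f_h-f|$ and $\int a|f_h-f|=O(h)$. Hence the bias is at least $\frac14\int af(d^\alpha-f^\alpha)_+-O(h)$. The region $f\le d/2$ contributes a positive multiple of $d^{\alpha+(\xi-1)/(\xi+1)}$ to this integral. The exponent is less than one, and $d\asymp n^{-1/2}$. ∎

For $\alpha=1/4$, this covers all Pareto exponents between 1 and 7.

We now specify the model. Let $s>0$, $r=\lceil s\rceil-1$ and $p>1$. Denote by $\|f\|_s$ the largest among the suprema of $|f|,\dots,|f^{(r)}|$ on $[0,\infty)$ and the Hölder constant of $f^{(r)}$ with exponent $s-r$. Let $\mathcal F$ be the class of densities such that

$$\|f\|_s\le L,\qquad \mathrm E[X^p]\le L\tag{4}$$

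From now on we use the notation

$$\beta=\frac{p-1}{p+1},\quad h=\Big(\frac{\log n}{n}\Big)^{1/(s+1)},\quad\lambda=h^s=\frac{\log n}{nh},\quad\varepsilon=\frac{\lambda}{(\log n)^2},\quad q_n=n^{-\min(1/2,\,1-1/p)}$$

Thus $\kappa=\alpha+\beta$, and (2) equals $q_n+\varepsilon^\kappa$. The estimator will contain a small constant $\gamma\in(0,1)$. The positive constants $c,C$ may change from line to line and depend only on $\alpha,s,p,L,\gamma$. We write $C_0$ for such constants when they do not depend on $\gamma$. The sample size is always taken large enough.

The moment condition is used through the following inequality, obtained by splitting the integral at $u^{-1/(p+1)}$. If $0<u\le C$, $0\le g\le Cu$ and $\int x^pg\le C$, then

$$\int(1+x)g(x)\,dx\le Cu^\beta\tag{5}$$

We also need polynomials that approximate $y^{1+\alpha}$ and grow in a controlled way off the real line.

*Proposition 2.* For every integer $D\ge1$ there is a real polynomial $P$ of degree at most $D$ such that, for $0\le y\le L$,

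$$|P(y)-y^{1+\alpha}|\le C_0D^{-2\alpha}\min(y,D^{-2}),\qquad|P'(y)-(1+\alpha)y^\alpha|\le C_0D^{-2\alpha}\tag{6}$$

Moreover, for $u>0$ and complex $z,z'$ of modulus at most $u$,

$$|P'(y+z)-P'(y+z')|\le C_0|z-z'|^\alpha\exp\Big(\frac{C_0Du}{\sqrt{y+u}}\Big)\tag{7}$$

*Proof.* Let $t_k(y)=T_k(1-y/L)$, where $T_k$ is the Chebyshev polynomial. For $k\ge1$, the $k$th cosine coefficient of $|\sin(\theta/2)|^{2+2\alpha}$ is proportional to $(-1)^k/\{\Gamma(2+\alpha+k)\Gamma(2+\alpha-k)\}$. Substituting $y=2L\sin^2(\theta/2)$, we have on $[0,2L]$

$$y^{1+\alpha}=\sum_{k\ge1}a_k\{t_k(y)-1\},\qquad|a_k|\le C_0k^{-3-2\alpha}$$

Take for $P$ the sum over $k\le D$. Markov's inequality gives $|t_k'|\le C_0k^2$ and $|t_k''|\le C_0k^4$ on $[0,2L]$. Since $|t_k(y)-1|\le\min(2,C_0k^2y)$, summing over $k>D$ proves (6).

By Bernstein's inequality on ellipses (DeVore and Lorentz, 1993, ch. 4), a polynomial of degree at most $D$ bounded by 1 on $[0,2L]$ is bounded at a complex point $\zeta$ by $e^{Dg}$, where $g\ge0$ and $\cosh g=(|\zeta|+|2L-\zeta|)/(2L)$. Considering separately $|z|\le y/2$ and $|z|>y/2$, one finds

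$$|y+z|-\operatorname{Re}(y+z)\le\frac{6|z|^2}{y+|z|}$$

The same bound holds for $2L-y-z$, because $2L-y\ge y$. Hence $g^2/2\le\cosh g-1\le C_0u^2/(y+u)$ on the disc $|\zeta-y|\le u$. Applying this to $t_k'$ and $t_k''$, we bound the left side of (7) by the stated exponential times

$$C_0\sum_{k\ge1} k^{-3-2\alpha}\min(k^2,k^4|z-z'|)\le C_0|z-z'|^\alpha\qquad∎$$

The estimator is built in three steps. Discarding one observation if necessary, let $n=2m$. Call the two halves of the sample $X_1,\dots,X_m$ and $X_1',\dots,X_m'$; the second is the pilot sample.

*(a) Kernels.* Consider the cells $J=[(i-1)h,ih)$, $1\le i\le\lceil n/h\rceil$, with union $\Omega$. Divide every cell into $2^j$ equal intervals. Let $\Pi_j$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are polynomials of degree at most $r$ on each interval. Its kernel $K_j(x,y)$ is symmetric, is bounded by $C_02^j/h$, and vanishes unless $x,y$ lie in the same interval. With $\lambda_j=\lambda2^{-js}$, Taylor's formula and (5) give

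$$\sup_\Omega|\Pi_jf-f|\le C_0\lambda_j,\qquad\int_\Omega(1+x)|\Pi_jf-f|\le C_0\lambda_j^\beta\tag{8}$$

For complex $t$ with $|t|<1/2$, put

$$K^t=(1-t)\sum_{j\ge0}t^jK_j$$

For $|t|\le1/4$ we have $|K^t|\le C_0/h$. Formally, $t=1$ corresponds to zero bandwidth. We extrapolate to that value by the operator

$$S\Big(\sum_{j\ge0}g_jt^j\Big)=\sum_{j=0}^Ng_j,\qquad N=\Big\lfloor\frac\alpha8\log_2\frac1\lambda\Big\rfloor$$

Note that $SK^t=K_N$, and that $\lambda_N\le\varepsilon n^{-c}$. By Cauchy's formula,

$$|Sg|\le2\lambda^{-\alpha/4}\,\frac1{2\pi}\int_0^{2\pi}|g(e^{i\theta}/4)|\,d\theta\tag{9}$$

*(b) Degrees.* For a function $g$ on a cell $J$, define

$$\sigma_J(g)=\Big\{\lambda\big(\lambda+\sup_J|g|\big)\Big\}^{1/2},\qquad\delta_J(g)=\frac{\sigma_J(g)^2}{\sigma_J(g)+\inf_J|g|}$$

Then $\lambda/2\le\delta_J(g)\le\sigma_J(g)$. We write simply $\sigma_J,\delta_J$ when $g=f$. From the pilot estimate $\tilde f(x)=m^{-1}\sum_iK_0(x,X_i')$, compute

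$$D_J=\Big\lceil\gamma\log n\big/\sqrt{\delta_J(\tilde f)}\,\Big\rceil$$

which never exceeds $m/2$. Let $P_J(y)=\sum_{k\ge1}c_{Jk}y^k$ be the polynomial of Proposition 2 with $D=D_J$.

*(c) The estimator.* For $x\in J$, form the $U$-statistic

$$U(x,t)=\sum_{k=1}^{D_J}c_{Jk}\binom mk^{-1}\sum_{i_1<\dots<i_k}\ \prod_{l=1}^kK^t(x,X_{i_l})$$

and estimate $f(x)^{1+\alpha}$ by $\hat\psi(x)=SU(x,\cdot)$. This is a real quantity that involves only $K_0,\dots,K_N$. Put $\tau=n^{1/p}$ if $p<2$ and $\tau=\infty$ otherwise, and compute

$$\int_\Omega\hat a(x)\hat\psi(x)\,dx,\qquad\hat a(x)=\frac1m\sum_{i=1}^m|x\wedge\tau-X_i'\wedge\tau|\tag{10}$$

Exchange the two halves, average the two values of (10), and project the average onto $[0,n]$. The result is $\hat\Delta_\alpha$. Finally, with $\bar X$ the mean of all $n$ observations, let

$$\hat R_\alpha=\frac{\hat\Delta_\alpha}{2\hat\mu^{1-\alpha}},\qquad\hat\mu=\max\Big(\bar X,\frac1{4L}\Big)\tag{11}$$

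We close this section with the properties of the degrees. Let $\mathcal A$ be the event that $\sup_J|\tilde f-f|\le C_0\sigma_J$ for all cells. On a cell, $\tilde f-\Pi_0f$ is a combination of $r+1$ orthonormal polynomials bounded by $C_0h^{-1/2}$. Its coefficients are centred means of variables with variance at most $\sup_Jf$. Bernstein's exponential inequality, (8) and a union bound show that $\Pr(\mathcal A^c)=O(n^{-3})$, if the constant defining $\mathcal A$ is large enough.

On $\mathcal A$ we have $\sigma_J(\tilde f)\asymp\sigma_J$ and then $\delta_J(\tilde f)\asymp\delta_J$, with constants independent of $\gamma$. Consequently,

$$c\varepsilon\le D_J^{-2}\le\frac{C\delta_J}{(\log n)^2}\le\frac{C\sigma_J}{(\log n)^2}\le C\sqrt\lambda\tag{12}$$

For $x\in J$ we have $u/\sqrt{f(x)+u}\le\sqrt{\delta_J}\,(1+u/\sigma_J)$. Hence on $\mathcal A$, for $|z|,|z'|\le u$, inequality (7) becomes

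$$|P_J'(f(x)+z)-P_J'(f(x)+z')|\le C_0|z-z'|^\alpha\,n^{C_0\gamma(1+u/\sigma_J)}\tag{13}$$

## 3. RISK BOUNDS AND THE MINIMAX RATE

Put $\chi(x)=1+x\wedge\tau$, so that $\mathrm E[\chi(X)^2]\le Cnq_n^2$. A *weight* is a 1-Lipschitz function $a$ with $0\le a\le\chi$, possibly depending on the pilot sample. Given a weight, let $G=(1+\alpha)af^\alpha$ on $\Omega$ and $G=0$ elsewhere. Since $\Pi_N$ reproduces constants on each of its intervals,

$$|\Pi_NG-G|\le C\chi\,(h2^{-N})^{\alpha\min(s,1)}\tag{14}$$

We denote by $\mathrm E'$ the expectation given the pilot sample. The next two propositions hold uniformly over $f\in\mathcal F$, over pilot samples in $\mathcal A$, and over weights.

*Proposition 3.* If $\gamma$ is small enough, then

$$\Big|\int_\Omega a\,(\mathrm E'\hat\psi-f^{1+\alpha})\Big|\le C\varepsilon^\kappa+o(n^{-1/2})$$

*Proof.* For $x\in J$ we have $\mathrm E'U(x,t)=P_J(f(x)+z_t(x))$, where

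$$z_t=(1-t)\sum_{j\ge0}t^j(\Pi_jf-f)$$

By (8), this series is analytic in the larger disc $|t|<2^s$, and $z_1=0$. Let $\eta_t=P_J(f+z_t)-P_J(f)-P_J'(f)z_t$. As $Sz=\Pi_Nf-f$, we may write

$$\mathrm E'\hat\psi-f^{1+\alpha}=S\eta+(1+\alpha)f^\alpha(\Pi_Nf-f)+B\tag{15}$$

where, by (6),

$$|B|\le CD_J^{-2\alpha}\big\{\min(f,D_J^{-2})+|\Pi_Nf-f|\big\}\tag{16}$$

We treat the three terms of (15) in turn.

(I) Let $\rho=2^{s\beta/2}$ and $b=(1+\rho)\sum_j\rho^j|\Pi_jf-f|$. For $|t|\le\rho$ we have $|z_t|\le b$, and (8) gives

$$b\le C_0\lambda\le C_0\sigma_J,\qquad\int_\Omega(1+x)b\le C\lambda^\beta$$

By (13), $|\eta_t|\le Cb^{1+\alpha}n^{C_0\gamma}$ on this disc. Since $\eta_1=0$, the quantity $-S\eta$ is the sum of the Taylor coefficients of $\eta$ of order greater than $N$. Cauchy's estimates give

$$\int_\Omega(1+x)|S\eta|\le C\rho^{-N}n^{C_0\gamma}\lambda^\kappa$$

Here $\rho^{-N}$ is at most a negative power of $n$ that does not depend on $\gamma$. For small $\gamma$, the bound is $o(\varepsilon^\kappa)$.

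(II) The second term contributes $\int_\Omega G(\Pi_Nf-f)$. If $s\le1$, orthogonality allows us to replace $G$ by $G-\Pi_NG$, and then (8) and (14) give the bound $C\lambda_N^\kappa$.

If $s>1$, the region $f\le\lambda_N$ contributes at most $C\lambda_N^\kappa$. For $u=2^i\lambda_N<L$, $i\ge0$, the region $u<f\le2u$ contributes at most

$$C\lambda_Nu^{\alpha-1}\int(1+x)\min(f,u)\le C\lambda_Nu^{\kappa-1}$$

The total is at most $C(\lambda_N^\kappa+\lambda_N)\log n$. This is $o(\varepsilon^\kappa)+o(n^{-1/2})$, because $s>1$.

(III) Choose $c_1$ so small that, for every $u>0$ and on every interval of length at most $c_1u^{1/s}$, the density is within $u/16$ of a polynomial of degree at most $r$. Put $C_1=c_1^{-s}$. Call a cell *ordinary* if $\sup_Jf\le2\inf_Jf+C_1\lambda$, and *exceptional* otherwise. On ordinary cells $\delta_J\le C\lambda$, so $D_J^{-2}\le C\varepsilon$. By (16), (5) and (8), these cells contribute at most $C\varepsilon^{\alpha+\beta}=C\varepsilon^\kappa$.

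Every exceptional cell has a level $u=2^iC_1\lambda<L$, $i\ge0$, defined by $u<\sup_Jf\le2u$. On such a cell $f$ oscillates by more than $u/2$. By (12), (16) and $\lambda_N\le\varepsilon$, we also have

$$|B|\le C(\lambda u)^{(1+\alpha)/2}(\log n)^{-2-2\alpha}$$

To count these cells, divide $[0,\infty)$ into blocks of length $h\lfloor c_1u^{1/s}/h\rfloor\asymp u^{1/s}$, and let $Q$ be the approximating polynomial on a block. On an exceptional cell of level $u$, $Q$ takes values in $[-u,3u]$ and oscillates by at least $u/4$. The total variation of $Q$ truncated to $[-u,3u]$ is at most $4ru$. Thus a block contains at most $16r$ such cells.

If the block contains one, then $\sup|Q|=\sup Q\ge15u/16$ there. Markov's inequality for polynomials shows that $f\ge u/4$ on a fixed fraction of the block. Applying (5) to $\min(f,u)$, we see that the sum of $\sup(1+x)$ over these blocks is at most $Cu^{\beta-1-1/s}$. The exceptional cells therefore contribute at most

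$$Ch\lambda^{(1+\alpha)/2}(\log n)^{-2-2\alpha}\sum_uu^{\vartheta},\qquad \vartheta=\beta-1-\frac1s+\frac{1+\alpha}2$$

If $\vartheta<0$, the lowest level dominates. The bound is then $C\lambda^\kappa(\log n)^{-2-2\alpha}\le C\varepsilon^\kappa$, since $\kappa<1+\alpha$. If $\vartheta\ge0$, the sum is $O(\log n)$. The bound is then $o(n^{-1/2})$, since $h\lambda^{1/2}=(h\log n/n)^{1/2}$. ∎

The extrapolation could in principle inflate the variance. The following result shows that it does not do so at first order. Write $\langle g\rangle=m^{-1}\sum_{i\le m}g(X_i)-\int gf$.

*Proposition 4.* If $\gamma$ is small enough, then

$$\mathrm E'\Big[\Big(\int_\Omega a\,(\hat\psi-\mathrm E'\hat\psi)-\langle G\rangle\Big)^2\Big]=o(q_n^2)$$

*Proof.* Fix $|t|=1/4$ and expand each factor $K^t(x,X_i)$ around its mean $f+z_t$. This gives the Hoeffding decomposition of $\int_\Omega aU(\cdot,t)$. Its term of order $k$ is the $U$-statistic whose kernel is obtained by centring, in each argument, the function

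$$H_k(y_1,\dots,y_k)=\sum_J\int_Ja(x)\frac{P_J^{(k)}(f(x)+z_t(x))}{k!}\prod_{l=1}^kK^t(x,y_l)\,dx$$

The terms are orthogonal, and centring does not increase the $L^2$ norm. Moreover, $H_k$ vanishes unless all its arguments lie in one cell, and $\binom mk^{-1}\le k!(2/m)^k$ for $k\le m/2$. By the Cauchy-Schwarz inequality, the sum of the terms of order at least two has second absolute moment at most

$$\sum_Jh\int_Ja^2\sum_{k\ge2}|P_J^{(k)}(f+z_t)|^2\frac{v_J^k}{k!}\,dx,\qquad v_J=\frac{C_0\Pr(X\in J)}{nh^2}\tag{17}$$

Notice that $v_J\le C_0\sigma_J^2/\log n\le C_0\lambda$.

Let $\zeta$ be a centred circular complex normal variable with $\mathrm E|\zeta|^2=v_J$. Its powers are orthogonal and $\mathrm E|\zeta|^{2k}=k!v_J^k$. Hence the inner sum in (17) is at most

$$v_J\,\mathrm E\big|P_J'(f+z_t+\zeta)-P_J'(f+z_t)\big|^2\le Cv_J\,\mathrm E\big[|\zeta|^{2\alpha}n^{C_0\gamma(1+|\zeta|/\sigma_J)}\big]\le Cv_J^{1+\alpha}n^{C_0\gamma}$$

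The first inequality is (13). The second follows from the normal moment generating function, since $\zeta/\sigma_J$ has variance at most $C_0/\log n$. Thus (17) is at most

$$C\lambda^\alpha n^{C_0\gamma}\,\mathrm E[\chi(X)^2]/n\le C\lambda^\alpha n^{C_0\gamma}q_n^2$$

By (9) and Minkowski's inequality, after applying $S$ these terms have $L^2$ norm at most $C\lambda^{\alpha/4}n^{C_0\gamma}q_n$. This is $o(q_n)$ for small $\gamma$.

The linear term is $\langle SH_1\rangle$. From (6), (12) and (13),

$$|P_J'(f+z_t)-(1+\alpha)f^\alpha|\le C\lambda^{\alpha/2}n^{C_0\gamma}$$

Since $\int|K^t(x,y)|dx\le C$ and $SK^t=K_N$, inequality (9) gives $|SH_1-\Pi_NG|\le C\lambda^{\alpha/4}n^{C_0\gamma}\chi$. Together with (14), this shows that $|SH_1-G|\le o(1)\chi$. Hence $\langle SH_1-G\rangle$ has $L^2$ norm $o(q_n)$. ∎

From now on $\gamma$ is fixed so that Propositions 3 and 4 apply. We next bound the accuracy of an arbitrary estimator.

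*Proposition 5.* There is $L_0=L_0(s,p)$ such that, for $L\ge L_0$ and some $c>0$,

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\mathcal F}\ \Pr\big\{|T-R_\alpha|\ge c(q_n+\varepsilon^\kappa)\big\}>0$$

where $T$ ranges over all estimators. The same holds for $\Delta_\alpha$.

*Proof.* Fix infinitely differentiable densities $f_0$ and $g$, supported in $(1,2)$ and $(0,1)$ respectively. Let $\mu_0$ be the mean of $f_0$, and take $L_0=1+\max(\|f_0\|_s,2^p)$. For a function $v\ge0$ supported in $[\ell,2\ell]$, $\ell\ge2$, put

$$w_0=\int v,\qquad w_1=\int xv,\qquad W=\int xv^{1+\alpha},\qquad f=\frac{f_0+v}{1+w_0}$$

Then $f\in\mathcal F$ whenever $\|v\|_s\le1$ and $(2\ell)^pw_0\le1$. With $A_j=\int x^jf_0^{1+\alpha}$, direct calculation gives

$$\Delta_\alpha(f)=\frac{\Delta_\alpha(f_0)+A_0w_1-A_1w_0}{(1+w_0)^{2+\alpha}}+W\{1+O(w_0+\ell^{-1})\},\qquad\mu(f)=\frac{\mu_0+w_1}{1+w_0}\tag{18}$$

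It is enough to prove the bounds $q_n$ and $\varepsilon^\kappa$ separately.

(I) Take $v=\theta g(\cdot-\ell)$. Since $\Delta_\alpha(f_0)\le A_0\le A_0\mu_0$, both indices have a positive first-order coefficient in $w_1$ at $v=0$.

If $p<2$, compare $\theta=0$ with $\theta=c/n$, taking $\ell=n^{1/p}$. By (18), the indices differ by an amount of order $\theta\ell\asymp q_n$. The laws of the samples are at total variation distance at most $n\theta\le1/2$.

If $p\ge2$, fix a large $\ell$. The indices are continuously differentiable in $\theta\ge0$, with positive derivatives at zero, and hence at some small $\theta_0>0$. The densities corresponding to $\theta_0$ and $\theta_0+n^{-1/2}$ have chi-square divergence $O(1/n)$. In both cases, Le Cam's two-point argument gives the bound $q_n$.

(II) We may now assume $\kappa s/(s+1)<\min(1/2,1-1/p)$, since otherwise $\varepsilon^\kappa\le q_n$. Let $k=\lceil3\log n\rceil$ and

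$$\omega(y)=y\Big(y-\frac13\Big)\Big(y-\frac23\Big)T_k\Big(1-\frac{2(y-1)}{k^2}\Big)$$

Let $\nu$ be the signed measure with mass $1/\omega'(y)$ at each zero $y$ of $\omega$. Being a divided difference, $\nu$ annihilates all polynomials of degree at most $k+1$.

The zeros of the last factor are $y_i=1+k^2\sin^2\{(2i-1)\pi/(4k)\}\asymp i^2$, $1\le i\le k$. Its derivative at $y_i$ is at least $c/i$ in modulus, so $|\omega'(y_i)|\ge ci^5$. On $[-1,1]$ the same factor lies between 1 and $\cosh\sqrt8$. It follows that

$$|\nu|(\{0\})\ge c,\qquad\int(1+y^{1+\alpha})\,d|\nu|\le C$$

Next, use the formula $y^{1+\alpha}=\pi^{-1}\sin(\pi\alpha)\int_0^\infty y^2u^{\alpha-1}(y+u)^{-1}du$ and the partial fraction identity $\int(y+u)^{-1}d\nu(y)=-1/\omega(-u)$. As $\omega(-u)$ has constant sign for $u>0$ and is bounded for $u\le1$,

$$\Big|\int y^{1+\alpha}d\nu\Big|=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{u^{1+\alpha}}{|\omega(-u)|}\,du\ge c$$

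Normalizing the positive and negative parts of $\nu$, we obtain two probability laws $\nu_0,\nu_1$ on $[0,2k^2]$. Their moments agree up to order $k$. Their moments of order $1+\alpha$ are bounded and differ by at least $c$.

Put $\ell=\varepsilon^{-1/(p+1)}$ and $M=\lfloor\ell/h\rfloor$. Draw $Y_1,\dots,Y_M$ independently, either all from $\nu_0$ or all from $\nu_1$, and let

$$v(x)=c_2\,\varepsilon\sum_{i=1}^MY_i\,g\Big(\frac{x-\ell}h-i+1\Big)$$

with $c_2$ small. Since $\varepsilon k^2\le Ch^s$, we have $\|v\|_s\le1$. With probability tending to one, $w_0\le Cc_2\varepsilon\ell$. On this event $f\in\mathcal F$ and $w_1\le C\varepsilon^\beta$.

The expectations of $w_0$ and $w_1$ are the same under the two priors. Their variances are at most

$$C(\varepsilon h\ell)^2Mk^4\le C\ell^{2-p}(\log n)^3/n\le Cq_n^2(\log n)^3=o(\varepsilon^{2\kappa})$$

Moreover, $\varepsilon^{1+\alpha}\ell^2=\varepsilon^\kappa$, and Chebyshev's inequality gives

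$$W=\varepsilon^\kappa\Big\{\frac32\,c_2^{1+\alpha}\,\mathrm E[Y_1^{1+\alpha}]\int g^{1+\alpha}+o_p(1)\Big\}$$

By (18), under each prior either index lies within $o_p(\varepsilon^\kappa)$ of a non-random value, and the two values differ by at least $c\varepsilon^\kappa$.

It remains to show that the priors cannot be distinguished. Consider a Poisson process of intensity $2n(f_0+v)$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. It therefore suffices to consider this process, for which the counts in the $M$ perturbed intervals are sufficient.

Given the $Y_i$, the counts are independent Poisson variables with means $2c_2Y_i/\log n\le16c_2k$. Expand the Poisson probabilities in powers of the mean. The absolute coefficients of the $j$th power add up to $2^j/j!$, and the powers $j\le k$ have equal expectations under the two priors. For small $c_2$, the total variation distance between the two mixtures is therefore at most

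$$M\sum_{j>k}\frac{(32c_2k)^j}{j!}\le Me^{-k}\le\frac1n$$

Consider the test that selects the non-random value nearer to $T$. Its two error probabilities add up to at least $1-o(1)$, which proves the bound $\varepsilon^\kappa$. ∎

We can now prove the main result.

*Proposition 6.* Let $0<\alpha<1$, $s>0$, $p>1$ and $L\ge L_0(s,p)$. Then, as $n\to\infty$,

$$\inf_T\sup_{f\in\mathcal F}\mathrm E|T-R_\alpha|\ \asymp\ \sup_{f\in\mathcal F}\mathrm E|\hat R_\alpha-R_\alpha|\ \asymp\ n^{-\min(1/2,\,1-1/p)}+\left\{n^s(\log n)^{s+2}\right\}^{-\kappa/(s+1)}$$

The same holds for $\Delta_\alpha$ and $\hat\Delta_\alpha$. In particular, the minimax rate is $n^{-1/2}$ if and only if (3) holds.

*Proof.* In view of Proposition 5, only the upper bound remains. Define

$$a_\tau(x)=\mathrm E|x\wedge\tau-X\wedge\tau|,\qquad b_\tau(y)=\int|x\wedge\tau-y\wedge\tau|f(x)^{1+\alpha}dx,\qquad\varphi_\tau=(1+\alpha)a_\tau f^\alpha+b_\tau$$

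If $\bar X'$ is the pilot mean, then $\hat a/(1+\bar X')$ is a weight, and $\mathrm E[1+\bar X']\le C$. By Propositions 3 and 4, the statistic (10) equals

$$\int_\Omega\hat af^{1+\alpha}+(1+\alpha)\langle\hat af^\alpha1_\Omega\rangle$$

up to a remainder whose absolute value has expectation at most $C\varepsilon^\kappa+o(q_n)$ on $\mathcal A$.

Replacing $\Omega$ by $[0,\infty)$ costs $O(n^{1-p})=o(q_n)$ in mean absolute value. The first term then becomes $m^{-1}\sum_ib_\tau(X_i')$. In the second term, replacing $\hat a$ by $a_\tau$ costs $O(q_n/\sqrt n)$, because $\mathrm E[(\hat a(x)-a_\tau(x))^2]\le Cq_n^2$ for all $x$ and the two halves are independent.

Let $\mathcal B$ be the intersection of $\mathcal A$ with the corresponding event for the other half. Number the whole sample $X_1,\dots,X_n$ again. The average of the two values of (10) is

$$\mathrm E[b_\tau(X)]+\frac1n\sum_{i=1}^n\big\{\varphi_\tau(X_i)-\mathrm E[\varphi_\tau(X)]\big\}+Z_n,\qquad\mathrm E[|Z_n|1_{\mathcal B}]\le C\varepsilon^\kappa+o(q_n)\tag{19}$$

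For $p\ge2$, the first term is $\Delta_\alpha$. For $p<2$, it differs from $\Delta_\alpha$ by at most $C\,\mathrm E(X-\tau)_+\le Cq_n$. The second term has standard deviation at most $Cq_n$, since $0\le\varphi_\tau\le C\chi$. Projection onto $[0,n]$ does not increase the error, and it limits the contribution of $\mathcal B^c$ to $O(n^{-2})$. This proves the bound for $\hat\Delta_\alpha$.

Finally, $f\le L$ implies $\mu\ge1/(2L)$, so that

$$|\hat R_\alpha-R_\alpha|\le C|\hat\Delta_\alpha-\Delta_\alpha|+C|\bar X-\mu|$$

Truncation at $\tau$ gives $\mathrm E|\bar X-\mu|\le Cq_n$, and the proof is complete. ∎

*Remark 1.* A bounded second moment is enough for root-$n$ estimation of the Gini index on $\mathcal F$, whatever $s$ may be. For polarization, smoothness and tails interact. With $\alpha=1/4$, condition (3) requires $s\ge6$ when $p=2$, and $s\ge2$ when $p=3$. With $\alpha=1/2$ and $p=2$, it requires $s\ge3/2$. If $0<\alpha\le1/6$ and $p=2$, no finite order of smoothness is enough.

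## 4. ASYMPTOTIC EFFICIENCY AND CONFIDENCE INTERVALS

When (3) holds, the expansion (19) also yields the limiting distribution. Put $\varphi=\varphi_\infty$ and

$$I(y)=\frac1{2\mu^{1-\alpha}}\Big\{\varphi(y)-(1-\alpha)\frac{\Delta_\alpha}\mu\,y\Big\},\qquad\sigma_R^2=V[I(X)]$$

To estimate $\sigma_R^2$, let $g_i=|\tilde f(X_i)|^\alpha$, and let $\hat\sigma_R^2$ be the sample variance of

$$\hat I_i=\frac1{2\hat\mu^{1-\alpha}}\Big[\frac1n\sum_{j=1}^n\{(1+\alpha)g_i+g_j\}|X_i-X_j|-(1-\alpha)\frac{\hat\Delta_\alpha}{\hat\mu}X_i\Big],\qquad i=1,\dots,n$$

*Proposition 7.* Let $0<\alpha<1$, assume (3), and fix $f\in\mathcal F$.

(I) As $n\to\infty$, $\sqrt n(\hat R_\alpha-R_\alpha)\xrightarrow{d}N(0,\sigma_R^2)$.

(II) If both inequalities in (4) are strict, then $\hat R_\alpha$ is asymptotically efficient at $f$.

(III) The estimator $\hat\sigma_R^2$ is consistent. Hence, if $\sigma_R>0$ and $z>0$, the coverage probability of $\hat R_\alpha\mp z\hat\sigma_R/\sqrt n$ tends to $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.

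*Proof.* (I) Under (3) we have $\varepsilon^\kappa=o(n^{-1/2})$. On the boundary $s(2\kappa-1)=1$, this is due to the logarithmic factor. With probability tending to one, neither the projection nor the maximum in (11) has any effect. From (19) and the delta method,

$$\sqrt n(\hat R_\alpha-R_\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\{I(X_i)-\mathrm E[I(X)]\}+o_p(1)\tag{20}$$

Since $|I(y)|\le C(1+y)$, the central limit theorem applies.

(II) Let $g$ be smooth with compact support. For small $|\theta|$, the densities $f\{1+\theta(g-\mathrm E[g(X)])\}$ belong to $\mathcal F$. Differentiating (1) under the integral sign shows that the derivative of $R_\alpha$ at $\theta=0$ is $\mathrm{Cov}[I(X),g(X)]$. These scores are dense among the centred elements of $L^2(f)$, so $I-\mathrm E[I(X)]$ is the efficient influence function. Efficiency follows from (20) (van der Vaart, 1998, ch. 25).

(III) With probability tending to one, $\mathcal A$ occurs and all observations lie in $\Omega$. Thus $\max_i|g_i-f(X_i)^\alpha|=o_p(1)$. The functions $x\mapsto|x-y|/(1+y)$ depend continuously on $y$ in the compact set $[0,\infty]$ and have the integrable envelope $1+x$. They therefore obey the uniform law of large numbers, as do their products with $f^\alpha$. It follows that

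$$\max_i\frac{|\hat I_i-I(X_i)|}{1+X_i}=o_p(1)$$

As $\mathrm E[X^2]<\infty$, we obtain $n^{-1}\sum_i\{\hat I_i-I(X_i)\}^2=o_p(1)$, and hence the consistency of $\hat\sigma_R^2$. The coverage statement follows from (I). ∎

*Remark 2.* The estimator (11) depends on $s$, $p$ and $L$. The results are asymptotic, and we have not studied its numerical behaviour at the sample sizes of actual surveys. The endpoint $\alpha=1$ is not covered. There $y^{1+\alpha}$ is a polynomial, the obstruction in part (II) of the proof of Proposition 5 disappears, and the problem is of the kind studied by Bickel and Ritov (1988) and Laurent (1996).

## RIASSUNTO

*Stima non parametrica dell'indice di polarizzazione di Duclos-Esteban-Ray (0 < α < 1): la velocità minimax esatta sotto condizioni di Hölder e sui momenti*

Per $0<\alpha<1$ e osservazioni indipendenti, si determina la velocità minimax di stima dell'indice, compreso il fattore logaritmico, su classi di Hölder sufficientemente ampie di ordine $s>0$ con momento limitato di ordine $p>1$. Essa è raggiunta da uno stimatore nucleo estrapolato, che utilizza i parametri della classe. La velocità è $n^{-1/2}$ se e solo se vale la condizione (3). In tal caso lo stimatore è asintoticamente normale, è efficiente nei punti interni della classe e, se la varianza asintotica è positiva, fornisce intervalli di confidenza asintotici.

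## SUMMARY

*Distribution-free estimation of the Duclos-Esteban-Ray polarization index (0 < α < 1): the exact minimax rate under Hölder and moment conditions*

For $0<\alpha<1$ and independent observations, we determine the minimax rate for estimating the polarization index, including its logarithmic factor, over sufficiently large Hölder classes of any order $s>0$ with a bounded moment of order $p>1$. The rate is attained by an extrapolated kernel estimator that uses the parameters of the class. It equals $n^{-1/2}$ if and only if $p\ge2$ and $s\{2\alpha+1-4/(p+1)\}\ge1$. In that case the estimator is asymptotically normal, is efficient at interior points of the class, and yields asymptotic confidence intervals whenever its limiting variance is positive.
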